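# Replication Is Necessary: Redundancy Limits of Byzantine-resilient Distributed Training on Coded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering exact gradients despite $s$ Byzantine nodes is expensive. With messages compressed by a factor $r_c$, the Solon framework places each data point on $2s+r_c$ nodes. The known proofs that this is optimal assume that nodes hold raw data, and for polynomial losses, encoding the data removes the factor $s$ altogether.

We show that this gain does not extend to standard non-polynomial models. We let the nodes store arbitrary piecewise smooth functions of the whole dataset, tailored to the loss. With linear decoding, logistic regression, support vector machines, and fully connected ReLU or tanh networks still require redundancy exactly $2s+r_c$. With arbitrary decoding, the same bound holds for generic losses, up to a term that vanishes when the communication is small relative to the dataset. For these losses, interaction asymptotically saves at most a factor of two. We also determine exactly which analytic losses escape redundancy linear in $s$ under linear decoding.

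## 1 Introduction

In the parameter server (PS) model, $P$ compute nodes evaluate gradients on $B$ data points, and the PS adds up the results. If $s$ nodes can send arbitrary messages, exact recovery of the sum requires redundancy. Draco [2] assigns every data point to $2s+1$ nodes. Solon, due to Chen, Chen, Wang, Davidson and Dobriban [1], also shortens each message by a factor $r_c$, using the redundancy ratio

$$r=2s+r_c .$$

When a constant fraction of the cluster is Byzantine, the average node must therefore process a constant fraction of the data. Most of the benefit of parallelism is lost.

Both papers prove matching lower bounds. These bounds start from an allocation matrix, so each node either holds a data point or knows nothing about it. Coded computing shows that this assumption can be decisive. If the gradient is a polynomial of degree $k$ in the data, storing linear combinations of data points gives redundancy about $kP/(P-2s)$ [8]. This stays bounded when $s=P/3$.

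Thus it has remained open **whether some encoding of the data, possibly nonlinear and designed for the model, can beat replication for non-polynomial losses**.

We give a negative answer, in the real-number model of [1], for standard models under linear decoding and for generic losses under arbitrary decoding. The conclusion is structural. Locally, individual data points must be recoverable from the storage of each of $2s+r_c$ individual nodes. A successful code therefore already contains a replication scheme.

**Example.** Suppose two nodes store the scalars $x_1+x_2$ and $x_1-x_2$, and we want

$$f(x_1)+f(x_2)=E_1(x_1+x_2)+E_2(x_1-x_2).$$

This is possible for $f(x)=x^2$. The operator $\partial_1(\partial_1-\partial_2)(\partial_1+\partial_2)$ annihilates the right side and gives $f'''=0$, so only quadratics work. Two obstacles arise in general. For nonlinear storage, the vector fields that annihilate the individual messages do not commute. For a nonlinear decoder, there is no linear identity to differentiate. ∎

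**Contributions.**

1. We prove $r\ge 2s+r_c$ for every piecewise smooth data encoding with linear decoding, for standard linear classifiers and deep networks (Theorem 2 and Proposition 8).
2. We prove a dichotomy for all analytic losses under linear decoding. Either finitely many sums over the data determine every gradient, or the redundancy is linear in $s$ (Theorem 3).
3. For generic losses and arbitrary decoders, we prove $r\ge(2s+r_c)(1-\varepsilon)$, where $\varepsilon$ is the total communication divided by the size of the dataset (Theorem 4). With any number of rounds, $r\ge s+r_c-o(1)$ as $B\to\infty$ (Theorem 5).
4. We show that neither smoothness nor genericity can simply be dropped (Theorem 1 and Proposition 10).

Section 2 reviews earlier work, Section 3 gives the framework and the bounds, and Section 4 applies them to specific losses.

## 2 Related work

Gradient coding was introduced for stragglers in [3] and combined with compression in [4]. Byzantine versions appear in [1, 2]. Jahani-Nezhad and Maddah-Ali [5] obtain the optimal communication of linear encoders for every uncoded placement. Interaction and gradient evaluations at the PS reduce the replication to $s+1$ [6, 7]. All of these works store raw data.

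Coded data has been used for least squares [9] and for general polynomials [8, 10]. The optimality theorem for Lagrange coding [8] concerns linear data encodings and multilinear functions. Data, Song and Diggavi [11] reach constant redundancy for generalized linear models in two rounds, with the PS receiving one number per data point and applying the nonlinearity itself. Other work on non-polynomial functions targets approximate recovery; see [12]. We know of no earlier bound showing that redundancy of order $s$ is necessary for nonlinear data encodings.

Our question is related to Hilbert's thirteenth problem. Kolmogorov [14] represented all continuous functions using fixed continuous inner functions, and Vitushkin and Henkin [17] showed that smooth inner functions do not suffice. The classical negative arguments rely on the target functions having more freedom than the outer functions. Here the comparison is reversed: the target is specified by a function of one data point, whereas each node applies an arbitrary function to storage the size of many data points. Smooth communication protocols go back to Abelson [24].

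Several ingredients of our proofs are classical. The argument in the Example is standard for ridge functions [18]. Lemma 12 is a form of Ore's construction of common multiples [20], and is close to Abel's elimination method in web geometry [19]. Lemma 13 adapts the proof of universal approximation in [21]. We linearize with Kähler differentials, as in Ax [22]. Theorem 1 combines Kahane's proof of Kolmogorov's theorem [15] with Kashin's subspaces [16].

## 3 Training on coded data

This section sets up the model and states the redundancy bounds. Proofs are in the appendix.

### 3.1 Preliminaries

**Basic notation.** A dataset is $X=(x_1,\dots,x_B)\in\mathbb R^n$, where $x_i\in\mathbb R^m$ and $n=Bm$. The model is $w\in\mathbb R^d$ and the loss is $\ell(w;x)$. Write

$$g(w;x)=\nabla_w\ell(w;x),\qquad G(w;X)=\sum_{i=1}^B g(w;x_i).$$

We do not charge for labels, and in lower bounds we fix them all to one value. Smooth means $C^\infty$. A set is *meager* if it is a countable union of nowhere dense sets.

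**Dense first layers.** A loss has a *dense first layer* if $w=(W,b,\theta)$ and

$$\ell(w;x)=\Psi(u,\theta),\qquad u=Wx+b\in\mathbb R^h .$$

At kinks we fix a convention for $\nabla\Psi$, and we assume only that $\nabla\Psi$ is Borel and locally bounded. For a direction $a=(a_W,a_b,a_\theta)\in\mathbb R^d$, the chain rule gives

$$a^Tg(w;x)=\langle\Gamma_a(u,\theta),(1,x)\rangle,\qquad
\Gamma_a=\big(a_b^T\nabla_u\Psi+a_\theta^T\nabla_\theta\Psi,\ a_W^T\nabla_u\Psi\big).$$

Let $\mathcal A_0$ be the subspace of directions $a$ such that, for every $\theta$, the map $\Gamma_a(\cdot,\theta)$ agrees almost everywhere with a polynomial map. The *non-polynomial dimension* of the loss is $d^*=d-\dim\mathcal A_0$. Section 4 shows that $d^*=d$ for standard models.

### 3.2 Framework

A *mechanism* is a triple $(\phi,E,D)$. It differs from a mechanism in [1] in that storage functions replace the allocation matrix.

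**Storage functions, $\phi$.** Before training, node $j$ stores $\phi_j(X)\in\mathbb R^{M_j}$. The functions $\phi_j$ may depend on the loss, but not on $w$. The *redundancy ratio* is

$$r=\frac1{Bm}\sum_{j=1}^P M_j .$$

For raw data, this is the average number of copies of a data point.

**Encoding functions, $E$.** Given $w$, node $j$ sends $z_j=E_j(w,\phi_j(X))\in\mathbb R^{d_c}$. The *compression ratio* is $r_c=d/d_c$. We assume $P\ge 2s+r_c$. The lower bounds allow any $d_c\ge1$. The constructions in this section take $r_c$ to be an integer.

**Decoding function, $D$.** The PS computes its output from $w$ and the received messages.

**Definition 1.** A mechanism *tolerates $s$ adversarial nodes* if, for all $w$ and $X$, the output is $G(w;X)$ whenever at most $s$ messages are altered.

For such a mechanism and each $w$,

$$G\text{ is a function of }z_S=(z_j)_{j\in S}\quad\text{whenever }|S|=P-2s. \tag{1}$$

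Indeed, if two datasets give the same $z_S$, then some received word is within $s$ alterations of both honest words.

### 3.3 Encoding and decoding functions

Some regularity is needed, since interleaving digits packs a dataset into one real number. The same issue arises for messages in [1, Theorem 1]. Our first result shows that continuity is not enough.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $2s+r_c\le P/2$, and let datasets range over $[0,1]^n$. There are continuous storage functions with $r\le C+P/n$ that extend, for every loss with continuous gradient, to a mechanism tolerating $s$ adversarial nodes with compression ratio $r_c$. Its messages are continuous in $X$ and satisfy (2) below.*

**Definition 2.** A mechanism is *regular* if all $\phi_j$ are smooth on some common nonempty open set $\Omega\subseteq\mathbb R^n$. A regular mechanism is:

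- *linearly decodable* if, for each $w$, the messages are locally integrable on $\Omega$, and there are matrices $D_{S,j}$, independent of $w$ and $X$, with
$$G=\sum_{j\in S}D_{S,j}z_j\quad\text{whenever }|S|=P-2s; \tag{2}$$
- *piecewise smooth* if, for each $w$, the messages are smooth functions of $X$ on a dense open subset of $\Omega$.

Regular storage may sort or cluster the data, apply a neural network to it, or precompute gradients at chosen models. Condition (2) concerns only honest messages, so the procedure that locates adversaries may be nonlinear. Draco, Solon and Lagrange coding all satisfy (2). In a piecewise smooth mechanism, the decoder is unrestricted.

**Redundancy bound for linear decoding.**

**Theorem 2.** *Let the loss have a dense first layer and $d^*\ge1$. Every regular, linearly decodable mechanism satisfies*

$$r\ \ge\ 2s+d^*/d_c .$$

*More precisely, near some dataset, every $x_i$ is a smooth function of $\phi_j(X)$ for each of at least $2s+d^*/d_c$ nodes $j$. In particular, $r\ge 2s+r_c$ when $d^*=d$.*

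The bound also holds if the storage and $d_c$ are fixed and (2) can merely be achieved with arbitrarily small uniform error. Thus any regular storage below the bound has a positive error floor under linear decoding.

The next result makes no assumption on the architecture. It is a distributed analogue of the Pitman–Koopman–Darmois theorem on sufficient statistics [25].

**Theorem 3.** *Suppose $g(w;\cdot)$ is real analytic on $\mathbb R^m$ for every $w$. Let $\mathcal G$ be the linear span of the functions $g_k(w;\cdot)$, over all $w$ and all coordinates $k$.*

1. *If $\dim\mathcal G<\infty$, some regular, linearly decodable mechanism tolerates $s$ adversarial nodes with $r\le P\dim\mathcal G/(Bm)$.*
2. *If $\dim\mathcal G=\infty$, every regular, linearly decodable mechanism has $r\ge(2s+1)/m$, for all $B$ and $d_c$.*

The factor $1/m$ is necessary, because the loss might use only one feature.

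**Redundancy bound for arbitrary decoding.** A nonlinear decoder can exploit algebraic identities satisfied by the gradient, as Proposition 10 will show. We therefore consider losses that have none.

**Definition 3.** A smooth loss is *free* if the following holds for a dense set of points $x\in\mathbb R^m$. The functions

$$w\mapsto\partial_x^\alpha g_k(w;x),\qquad 1\le k\le d,\quad \alpha\in\mathbb N^m,$$

satisfy no nontrivial polynomial relation with real coefficients on any nonempty open set of models.

All smooth losses outside a meager set are free (Proposition 9).

**Theorem 4.** *For a free loss, every regular, piecewise smooth mechanism tolerating $s$ adversarial nodes satisfies*

$$r\ \ge\ (2s+r_c)\Big(1-\frac{Pd_c}{Bm}\Big).$$

*More precisely, near some dataset, all but at most $Pd_c/m$ data points are smooth functions of $\phi_j(X)$ for each of at least $2s+r_c$ nodes $j$.*

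In particular, the bound applies to any regular storage that supports piecewise smooth mechanisms for all smooth losses, as Solon's allocation does. A correction term of this kind is unavoidable. Once $(P-2s)d_c\ge Bm$, the nodes can store a Reed–Solomon encoding of the dataset and forward it to the PS.

**Interaction.** Now let the nodes use a public blackboard for any number of rounds, each posting at most $d_c$ numbers in total. A post is a function of $w$, the sender's storage and the earlier posts. The next speaker and the output are functions of $w$ and the posts. Feedback from the PS is therefore free.

Call such a protocol piecewise smooth if the following holds for each $w$ and each set of $s$ nodes that post only zeros. On a dense open subset of $\Omega$, the sequence of speakers is locally constant and the posts are smooth.

**Theorem 5.** *For a free loss, every piecewise smooth interactive protocol with regular storage that tolerates $s$ adversarial nodes satisfies*

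$$r\ \ge\ s+r_c-\binom Ps\frac{P^2d_c}{Bm}.$$

**Computational load.** One might hope to store a very large table and read only a little of it in each iteration. Suppose the nodes can access a fixed countable collection of functions of $X$, called *cells*. For each $w$, suppose there is a nonempty open set of datasets on which node $j$ reads a fixed set of $M_j(w)$ cells, all smooth there. Assume that on this set the messages have the regularity required in the respective theorem.

**Corollary 6.** *For every $w$ outside a meager set, the bounds of Theorem 2 (for real analytic $\Psi$) and Theorem 4 hold with $M_j$ replaced by $M_j(w)$.*

### 3.4 Optimal coding schemes

The matching construction is known [1, 5], and we recall it briefly. Let $H$ be the Vandermonde matrix with entries $j^t$, for $0\le t<2s+r_c$ and $1\le j\le P$. Place each $x_i$ on any $2s+r_c$ nodes.

For each block $v$ of $r_c$ coordinates of $g(w;x_i)$, solve $Hz^{(i)}=(0,v)$ with $z^{(i)}$ supported on those nodes. Node $j$ sends $\sum_i z^{(i)}_j$ for each block. The first $2s$ rows of $H$ are parity checks for a code of distance $2s+1$, and the other rows return $G$.

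**Corollary 7.** *Let $r_c$ be an integer. If the loss has a dense first layer and $d^*=d$, the least redundancy of a regular, linearly decodable mechanism tolerating $s$ adversarial nodes is exactly $2s+r_c$. If the loss is free, the least redundancy of a regular, piecewise smooth mechanism tolerating $s$ adversarial nodes tends to $2s+r_c$ as $B\to\infty$.*

## 4 Models

**Standard classifiers.** All affine layers below include biases. Network gradients are computed by backpropagation, with $\mathrm{ReLU}'(0)=0$.

**Proposition 8.** *We have $d^*=d$ for:*

1. *every generalized linear model whose derivative $\Psi'$ is not almost everywhere equal to a polynomial, including the logistic, Poisson, hinge and Huber losses;*
2. *every fully connected ReLU or tanh network with a scalar output and logistic loss, of any depth and widths.*

For instance, take the parameters $P=100$, $s=5$ and $r_c=10$ used in [1]. For each of these models, Solon's redundancy of $20$ is optimal among all regular, linearly decodable mechanisms.

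**Free losses.**

**Proposition 9.** *The losses that are not free form a meager subset of $C^\infty(\mathbb R^d\times\mathbb R^m)$. An explicit free loss is*

$$\ell(w;x)=\sum_{k=1}^d\sum_{\alpha\in\mathbb N^m}\frac{x^\alpha}{\alpha!}e^{\lambda_\alpha w_k},$$

*where the numbers $\lambda_\alpha\in(0,1)$ are linearly independent over $\mathbb Q$.*

**A loss for which nonlinear decoding helps.**

**Proposition 10.** *Let $m=d=1$ and $\ell(w;x)=\log(1+(w-x)^2)$. Every regular, linearly decodable mechanism has $r\ge2s+1$, whatever its message length. However, some regular, piecewise smooth mechanism with $d_c=4$ tolerates $s$ adversarial nodes with*

$$r\le\frac{2P}{P-2s}+\frac PB .$$

## 5 Conclusion

The trade-off $r=2s+r_c$ survives when raw data is replaced by any regular encoding. It holds exactly for standard models under linear decoding, and asymptotically for generic losses under arbitrary decoding. In these settings, exact coded computing improves on replication only by using special structure in the loss.

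---

**Outline.** Appendix A develops the common tools, proves the lower bounds, and then treats the examples and Theorem 1. Appendix B discusses limitations.

## A Proofs

### A.1 Eliminating the messages

**Lemma 11.** *Take finitely many smooth functions on a nonempty open set $U\subseteq\mathbb R^n$. Let $\mathcal R$ be the ring generated over $\mathbb Q$ by their partial derivatives of all orders, including order zero. There is $X^0\in U$ such that every element of $\mathcal R$ either vanishes near $X^0$ or is nonzero at $X^0$.*

*Proof.* The ring $\mathcal R$ is countable, and the boundary of the zero set of a continuous function is nowhere dense. By Baire's theorem, some point avoids all these boundaries. ∎

The germs at $X^0$ of quotients of elements of $\mathcal R$, with denominator nonzero at $X^0$, therefore form a field $\mathbb K$. This field is closed under differentiation, and its nonzero elements do not vanish at $X^0$. Any finite set of identities in $\mathbb K$ holds on a common neighborhood of $X^0$.

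Let $\mathcal D$ be the ring of operators $\sum_\beta p_\beta\partial^\beta$ with $p_\beta\in\mathbb K$. For $L\in\mathcal D$, let $L^{(i)}$ consist of the terms that contain no derivative with respect to a data point other than $x_i$. On functions of $x_i$ alone, $L$ and $L^{(i)}$ agree.

A *vector field* is an operator $\xi=\sum_{k=1}^n\xi_k\partial_k\in\mathcal D$. Let $\xi^{(i)}\in\mathbb K^m$ list its coefficients in the block of $x_i$. We say that $\xi$ *moves* $i$ if $\xi^{(i)}\ne0$.

For a tuple $y$ of elements of $\mathbb K$, let $V(y)\subseteq\mathbb K^n$ be the span of the gradients of its entries. We say that $y$ *reveals* $i$ if $V(y)$ contains the $m$ standard basis vectors of block $i$. We use three facts.

- **(R1)** A tuple of length $M$ reveals at most $M/m$ indices.
- **(R2)** If $y$ does not reveal $i$, then some vector field $\xi$ with $\xi y=0$ moves $i$.
- **(R3)** If $y$ reveals $i$, then $x_i$ is a smooth function of $y$ near $X^0$.

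The first is a dimension count, and the second follows from $V(y)^{\perp\perp}=V(y)$. For the third, choose entries of $y$ whose gradients form a basis of $V(y)$. A nonzero minor does not vanish at $X^0$, so these entries extend to a local coordinate system. The derivatives of $x_i$ along the added coordinates are zero.

**Lemma 12.** *Let $\xi_1,\dots,\xi_q$ be vector fields that move $i$, and let $c_1,\dots,c_q\in\mathbb K$. There are integers $N_t\ge0$ and an operator $L\in\mathcal D$ of order $N=\sum_tN_t$ such that*

$$L\circ c_t\in\mathcal D\xi_t\qquad(1\le t\le q),$$

*and $L^{(i)}=\sum_{|\alpha|\le N}p_\alpha\partial_{x_i}^\alpha$ satisfies the polynomial identity*

$$\sum_{|\alpha|=N}p_\alpha\omega^\alpha=\prod_{t=1}^q\langle\xi_t^{(i)},\omega\rangle^{N_t}\ne0. \tag{3}$$

*Proof.* Fix $Q\in\mathcal D$ and a vector field $\xi$. Put $Q_0=Q$ and $Q_{k+1}=\xi Q_k-Q_k\xi$. By induction, $\xi^kQ-Q_k$ lies in the left ideal $\mathcal D\xi$.

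A commutator with a vector field does not increase the order. All $Q_k$ therefore lie in one finite-dimensional left $\mathbb K$-vector space. Hence $Q_e+\sum_{k<e}\lambda_kQ_k=0$ for some $e\ge0$ and $\lambda_k\in\mathbb K$. The operator

$$A=\xi^e+\sum_{k<e}\lambda_k\xi^k$$

then satisfies $AQ\in\mathcal D\xi$.

Start with $L_0=1$. For $t=1,\dots,q$, apply this construction to $Q=L_{t-1}\circ c_t$ and $\xi=\xi_t$. Call the result $A_t$, let $N_t$ be its order, and set $L_t=A_tL_{t-1}$. Later factors multiply on the left, so they preserve membership in $\mathcal D\xi_t$. Take $L=L_q$.

Principal symbols multiply, and the symbol of $A_t$ is the $N_t$-th power of that of $\xi_t$. Restricting the symbol of $L$ to block $i$ gives (3). ∎

### A.2 Proof of Theorem 2

**Lemma 13.** *Let $a\notin\mathcal A_0$, and let $\chi$ be continuous and compactly supported on $\mathbb R^m$. If $\int\chi(x)\,a^Tg(w;x)\,dx=0$ for all $w$, then $\chi=0$.*

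*Proof.* Fix $\theta$ such that $\Gamma=\Gamma_a(\cdot,\theta)$ is not almost everywhere equal to a polynomial map. Fix $q\ge1$. Some distributional derivative of $\Gamma$ of order $q$ is nonzero. Powers of linear forms span the homogeneous polynomials of degree $q$, so $\partial_\nu^q\Gamma\neq0$ for some $\nu\in\mathbb R^h$. We can thus choose a test function $\rho$ for which the smooth map

$$\Phi(t)=\int\Gamma(b+t\nu)\rho(b)\,db$$

has $\gamma_q:=\Phi^{(q)}(0)$ of norm one.

Use the hypothesis with $W=\nu v^T$ and bias $b+t\nu$, and integrate against $\rho(b)$. This gives

$$\int\chi(x)\,\langle\Phi(v^Tx+t),(1,x)\rangle\,dx=0\qquad(v\in\mathbb R^m,\ t\in\mathbb R).$$

Applying $\partial_v^\alpha\partial_t^{q-|\alpha|}$ at $(0,0)$ yields

$$\int\chi(x)\,x^\alpha\langle\gamma_q,(1,x)\rangle\,dx=0\qquad(|\alpha|\le q).$$

Let $\gamma$ be a limit point of the unit vectors $\gamma_q$. All moments of $\chi(x)\langle\gamma,(1,x)\rangle$ vanish, so this function is zero by the Weierstrass theorem. Its affine factor is nonzero on a dense set. Hence $\chi=0$. ∎

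Now apply Lemma 11 to the entries of the $\phi_j$ on $\Omega$. Let $J_i$ be the set of nodes $j$ for which $\phi_j$ reveals $i$. We claim that

$$|J_i|\ge2s+d^*/d_c\qquad\text{for every }i.$$

This proves the theorem by (R3), together with the inequality $\sum_jM_j\ge m\sum_i|J_i|$ from (R1).

Suppose the claim fails for $i$. Delete $2s$ nodes, taking as many as possible from $J_i$. The remaining set $S$ satisfies $|S\cap J_i|\,d_c<d^*$. Since $\dim\mathcal A_0^\perp=d^*$, there is a unit vector $a\in\mathcal A_0^\perp$ with $a^TD_{S,j}=0$ for all $j\in S\cap J_i$. By (2),

$$a^Tg(w;x_i)=\sum_{j\in S\setminus J_i}a^TD_{S,j}z_j-\sum_{i'\ne i}a^Tg(w;x_{i'}). \tag{4}$$

For each $j\in S\setminus J_i$, use (R2) to choose a vector field $\xi_j$ that moves $i$ and annihilates $\phi_j$. Since $\xi_j(X^0)\ne0$, there is a coordinate box around $X^0$ in which $\xi_j$ is the first coordinate derivative. In this box $\phi_j$, and hence $z_j$, does not depend on the first coordinate. Thus $\xi_jz_j=0$ as a distribution, on a neighborhood that does not depend on $w$.

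The last sum in (4) is annihilated by $\xi_0=\partial/\partial x_{i,1}$, which also moves $i$. Apply Lemma 12 to these vector fields with all $c_t=1$. The resulting operator $L$ annihilates the right side of (4) on a neighborhood $U$ of $X^0$, for every $w$.

Let $\eta$ be a test function supported in $U$, and let $L^*$ be the formal adjoint of $L$. Integrating $L^*\eta$ over all data points except $x_i$ gives a test function $\chi(x_i)$. By (4),

$$\int\chi(x)\,a^Tg(w;x)\,dx=0\qquad\text{for all }w. \tag{5}$$

Lemma 13 gives $\chi=0$. Hence $\int\eta\,L[f(x_i)]\,dX=\int\chi f=0$ for every polynomial $f$. As $\eta$ is arbitrary, $L^{(i)}$ annihilates all polynomials in $x_i$. Applying it to monomials in order of increasing degree shows that all its coefficients vanish. This contradicts (3). ∎

**Arbitrarily small error.** The objects $i,S,L,U$ depend only on the storage, $d^*$ and $d_c$. If (2) holds with uniform error $\epsilon$, the integral in (5) is at most $\epsilon\|L^*\eta\|_1$ in absolute value, for a unit vector $a=a_\epsilon\in\mathcal A_0^\perp$. A limit point of $a_\epsilon$ as $\epsilon\to0$ satisfies (5) exactly, for every $\eta$. The same contradiction follows.

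### A.3 Proof of Theorem 3

Suppose $\mathcal G$ has a finite basis $f_1,\dots,f_q$. Every node stores the $q$ sums $\sum_if_t(x_i)$, which determine $G(w;X)$ for every $w$. Each node splits $G$ into $r_c$ blocks and sends its own Reed–Solomon symbol of these blocks. Since $P-2s\ge r_c$, this proves part 1.

For part 2, construct $\mathbb K$ as in Section A.2. Say that node $j$ *touches* $i$ if $V(\phi_j)$ contains a nonzero vector supported on block $i$. Node $j$ touches at most $M_j$ indices. If $r<(2s+1)/m$, some $i$ is therefore touched by at most $2s$ nodes. Choose a set $S$ of $P-2s$ nodes that avoids them.

For $j\in S$, the projection of $V(\phi_j)^\perp$ to block $i$ is all of $\mathbb K^m$. Otherwise, a nonzero vector on block $i$ orthogonal to this projection would lie in $V(\phi_j)$. For each $\mu\le m$, we can thus choose $\xi_j$ with $\xi_j\phi_j=0$ and with $\xi_j^{(i)}$ equal to the $\mu$-th basis vector.

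Apply Lemma 12 to these fields and to $\partial/\partial x_{i,\mu}$. As in Section A.2, the resulting operator annihilates $g(w;x_i)$ for all $w$. Freeze the other data points at their values in $X^0$. By (3), every $f\in\mathcal G$ satisfies, near $x_i^0$, equations

$$\partial_\mu^{N_\mu}f=\sum_{|\alpha|<N_\mu}p_{\mu,\alpha}\,\partial^\alpha f\qquad(1\le\mu\le m),$$

with smooth coefficients that do not depend on $f$.

Every derivative of order at least $\sum_\mu N_\mu$ contains some factor $\partial_\mu^{N_\mu}$. Differentiating the corresponding equation expresses it through derivatives of lower order. Finitely many Taylor coefficients at $x_i^0$ thus determine all the others, and by analyticity they determine $f$. Hence $\dim\mathcal G<\infty$. ∎

### A.4 Proof of Theorem 4

We choose a model at which the gradient is algebraically unrelated to the storage. We then linearize the mechanism while holding the storage fixed.

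**Choosing the model.** Take a countable dense set $\mathcal Y\subseteq\Omega$ of datasets whose data points all lie in the dense set of Definition 3. For $Y=(y_1,\dots,y_B)\in\mathcal Y$, let $\mathbb F_Y\subset\mathbb R$ be the field generated by the values at $Y$ of all derivatives of all $\phi_j$. This field is countable.

Fix $Y$, an index $i$, and a nonzero polynomial over $\mathbb F_Y$. Consider the models $w$ at which the polynomial vanishes on the numbers $\partial_x^\alpha g_k(w;y_i)$. They form a closed set, which has empty interior because the loss is free. There are countably many such sets. Fix $w$ outside their meager union, and write $f=g(w;\cdot)$.

Apply Lemma 11 to the entries of all $\phi_j$, $z_j$ and $f(x_i)$, on an open subset of $\Omega$ where they are smooth. Let $\mathbb K_0\subseteq\mathbb K$ be the subfield generated by the entries of the $\phi_j$ and their derivatives. Then, for each $i$,

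$$\text{the germs }\partial^\alpha f_k(x_i)\text{ are algebraically independent over }\mathbb K_0. \tag{6}$$

To see this, take a nontrivial relation and clear denominators. It holds on a neighborhood of $X^0$ on which its nonzero coefficients do not vanish. Evaluating it at a point of $\mathcal Y$ in that neighborhood contradicts the choice of $w$.

**Linearization.** Let $\mathbb M$ be the space of Kähler differentials of $\mathbb K$ over $\mathbb K_0$. This is the $\mathbb K$-vector space generated by symbols $\delta u$, for $u\in\mathbb K$, subject to

$$\delta(u+v)=\delta u+\delta v,\qquad \delta(uv)=u\,\delta v+v\,\delta u,\qquad \delta y=0\quad(y\in\mathbb K_0).$$

In characteristic zero, elements that are algebraically independent over $\mathbb K_0$ have $\mathbb K$-linearly independent differentials [23, Theorem 16.14].

Define

$$\partial_k(c\,\delta u)=(\partial_kc)\,\delta u+c\,\delta(\partial_ku).$$

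This rule preserves the span of the three relations, because $\partial_k$ is a derivation and $\partial_k\mathbb K_0\subseteq\mathbb K_0$. The resulting maps commute and obey the Leibniz rule, so $\mathbb M$ is a left $\mathcal D$-module.

Let $\mathbb M_i$ be the $\mathbb K$-span of the elements of $\mathbb M$ that are annihilated by some vector field moving $i$. The proof counts dimensions in $\mathbb M/\mathbb M_i$.

**Lemma 14.** *The elements $\delta G_1,\dots,\delta G_d$ are linearly independent modulo $\mathbb M_i$.*

*Proof.* For $i'\ne i$, the field $\partial/\partial x_{i,1}$ annihilates $\delta f_k(x_{i'})$. Hence $\delta G_k\equiv\delta f_k(x_i)$ modulo $\mathbb M_i$. A linear dependence would thus give

$$\sum_{k=1}^da_k\,\delta f_k(x_i)=\sum_{t=1}^qc_te_t,$$

where $0\neq a\in\mathbb K^d$, $c_t\in\mathbb K$, and each $e_t\in\mathbb M$ is annihilated by a vector field $\xi_t$ moving $i$.

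The operator $L$ of Lemma 12 annihilates the right side. It maps the left side to a $\mathbb K$-linear combination of the elements $\delta(\partial^\alpha f_k(x_i))$ with $|\alpha|\le N$. These elements are linearly independent by (6). For $|\alpha|=N$, the Leibniz rule shows that the coefficient is $p_\alpha a_k$. By (3), at least one such coefficient is nonzero, a contradiction. ∎

**Lemma 15.** *Let $y$ be a tuple in $\mathbb K_0$ and $v$ a tuple in $\mathbb K$, either possibly empty, such that $(y,v)$ does not reveal $i$. If $u\in\mathbb K$ is a function of $(y,v)$ near $X^0$, then*

$$\delta u\in\operatorname{span}_{\mathbb K}(\delta v)+\mathbb M_i .$$

*No regularity of that function is required.*

*Proof.* If a vector field annihilates $(y,v)$, then $u$ is constant along its flow, so the field annihilates $u$. Hence $\nabla u\in V(y,v)$. Choose entries $h_t$ of $(y,v)$ whose gradients form a basis of $V(y,v)$, and write

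$$\partial_ku=\sum_tc_t\,\partial_kh_t\qquad(1\le k\le n),\qquad c_t\in\mathbb K. \tag{7}$$

By (R2), some vector field $\xi$ moves $i$ and annihilates every $h_t$. Equality of the mixed partial derivatives of $u$ gives

$$\sum_t\big(\partial_lc_t\,\partial_kh_t-\partial_kc_t\,\partial_lh_t\big)=0 .$$

Multiply by $\xi_l$ and sum over $l$. The result is $\sum_t(\xi c_t)\nabla h_t=0$, so $\xi c_t=0$ for every $t$.

Next apply $\delta$ to (7), multiply by $\xi_k$, and sum over $k$. Using $\xi h_t=0$ and $\xi c_t=0$, we get

$$\xi(\delta u)=\sum_tc_t\,\xi(\delta h_t)+\sum_t(\xi h_t)\,\delta c_t=\xi\Big(\sum_tc_t\,\delta h_t\Big).$$

Thus $\delta u-\sum_tc_t\delta h_t\in\mathbb M_i$. Finally, $\delta h_t=0$ whenever $h_t$ is an entry of $y$. ∎

**Counting.** Again let $J_i$ be the set of nodes whose storage reveals $i$. By (R1), the full tuple of messages reveals at most $Pd_c/m$ indices. Fix any other index $i$, and any set $S$ of $P-2s$ nodes.

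By (1), each $G_k$ is a function of $z_S$, and $z_S$ does not reveal $i$. Lemma 15, with $y$ empty, gives

$$\delta G_k\in\operatorname{span}(\delta z_S)+\mathbb M_i .$$

For $j\notin J_i$, Lemma 15 with $y=\phi_j$ and $v$ empty shows that all entries of $\delta z_j$ lie in $\mathbb M_i$. Lemma 14 now gives

$$d\le|S\cap J_i|\,d_c .$$

This holds for every $S$, so $|J_i|\ge2s+r_c$. By (R1),

$$\sum_jM_j\ \ge\ m\sum_i|J_i|\ \ge\ (2s+r_c)(Bm-Pd_c).$$

The structural statement follows from (R3). ∎

### A.5 Proof of Theorem 5

Choose $w$ as in Section A.4. For each set $T$ of $s$ nodes, consider the execution in which the nodes of $T$ post only zeros. Work on an open set where all these executions have constant sequences of speakers and smooth posts.

Let $\bar z$ be the concatenation of their transcripts. It has at most $\Lambda=\binom PsPd_c$ entries. Construct $\mathbb K$, $\mathbb K_0$ and $\mathbb M$ as before, with $\bar z$ in place of the messages. Then (6) and Lemmas 14 and 15 still hold.

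Let $J_i$ now be the set of nodes $j$ for which $(\phi_j,\bar z)$ reveals $i$. If $\bar z$ reveals $i$, then $|J_i|=P\ge s+r_c$.

Otherwise, fix $T$ and work modulo $\mathbb M_i$ in the execution for $T$. By Lemma 15, each $\delta G_k$ lies in the span of the differentials of the posts. A post from $T$ has differential zero. By Lemma 15 again, a post from a node outside $J_i$ has its differential in the span of those of earlier posts. So only posts from $J_i\setminus T$ can enlarge the span.

Lemma 14 gives $d\le|J_i\setminus T|\,d_c$. Since $T$ is arbitrary, $|J_i|\ge s+r_c$ in this case too. By (R1),

$$\sum_j(M_j+\Lambda)\ge(s+r_c)Bm,$$

which is the stated bound. ∎

### A.6 Proof of Corollary 6

Suppose the bound fails on a nonmeager set of models. For each such $w$, record a rational ball inside its open set of datasets, together with the cells that each node reads. There are countably many possible records, so one record occurs for a nonmeager set $\mathcal W$. It defines fixed regular storage that violates the bound and works for all $w\in\mathcal W$.

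The proof of Theorem 4 needs only one model outside a meager set determined by the storage, and $\mathcal W$ contains one. The proof of Theorem 2 gives (5) for $w\in\mathcal W$. If $\Psi$ is analytic, the left side of (5) is analytic in $w$, so it vanishes for all $w$. Both proofs therefore apply and give a contradiction. ∎

### A.7 Proof of Proposition 8

For a generalized linear model, $\Gamma_a=\Psi'(u)(a_b,a_W^T)$. This is a polynomial map only if $a=0$, which proves part 1.

For part 2, we may assume there is a hidden layer. Write the network output as $F=F_0+c$, where $c$ is the output bias, and the loss as $\log(1+e^{-F})$. Then

$$\Gamma_a=-\widetilde\Gamma_a/(1+e^{F_0+c}),$$

where $\widetilde\Gamma_a$ is defined from $F$ as $\Gamma_a$ is from $\Psi$. It does not depend on $c$.

Let $a\in\mathcal A_0$. Fix parameters $\theta$ in which all weights are positive and the biases are arbitrary. We first show that $\widetilde\Gamma_a(\cdot,\theta)=0$ almost everywhere.

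If some component is not, the choices $c=0$ and $c=\log2$ give nonzero polynomials $\pi_0,\pi_1$ with

$$(1+e^{F_0})\pi_0=(1+2e^{F_0})\pi_1 .$$

By continuity this holds for all $u$. It rearranges to $e^{F_0}(\pi_0-2\pi_1)=\pi_1-\pi_0$. The polynomial $\pi_0-2\pi_1$ is nonzero, since otherwise both $\pi_0$ and $\pi_1$ would vanish. So $e^{F_0}$ is a rational function of $t$ on some line $u=u_0+t(1,\dots,1)$.

On this line $F_0$ is nonconstant, because the weights are positive. As $t\to-\infty$, it converges exponentially fast for tanh and is eventually constant for ReLU. A nonconstant rational function can do neither. This contradiction shows that $\widetilde\Gamma_a(\cdot,\theta)=0$ almost everywhere.

Consequently, $\partial_aF:=a^T\nabla_wF$ vanishes for almost every $(w,x)$ with positive weights above the first layer. We show by induction on the depth that this forces $a=0$. The claim is clear when $F$ is a single affine layer. Otherwise, write $F=c+\sum_kv_k\sigma(F_k)$, where $\sigma$ is the activation and $F_1,F_2,\dots$ are shallower networks. Then

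$$\partial_aF=a_c+\sum_ka_{v_k}\sigma(F_k)+\sum_kv_k\,\sigma'(F_k)\,\partial_aF_k .$$

This expression is affine in $v$, so its constant term and each coefficient vanish almost everywhere. The output bias of $F_k$ affects neither $\partial_aF_k$ nor the other subnetworks. Varying these biases gives $a_{v_k}=0$, $a_c=0$, and $\partial_aF_k=0$ almost everywhere. Every remaining parameter belongs to some $F_k$, so the induction hypothesis finishes the proof. ∎

### A.8 Proof of Proposition 9

Fix $x$, a rational ball of models, and an integer $N$. Let $J(w)$ list the numbers $\partial_x^\alpha g_k(w;x)$ with $|\alpha|\le N$. Let $q$ be the number of monomials of degree at most $N$ in these numbers. For models $w^1,\dots,w^q$ in the ball, let $\Delta$ be the determinant of these monomials evaluated at $J(w^1),\dots,J(w^q)$. If $\Delta\ne0$, there is no relation of order and degree at most $N$ on the ball.

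For distinct $w^t$, the continuous linear map $\ell\mapsto(J(w^t))_t$ is onto, since it lists distinct Taylor coefficients at distinct points. Moreover, $\Delta$ is a nonzero polynomial in these values. Hence $\Delta\neq0$ on an open dense set of losses. Intersecting over rational $x$, rational balls and $N$ proves the first claim.

For the explicit loss, $\partial_x^\alpha g_k(w;0)=\lambda_\alpha e^{\lambda_\alpha w_k}$. Distinct monomials in these functions are nonzero multiples of distinct exponentials, so they are linearly independent on every ball. For each ball and each $N$, we can therefore choose the $w^t$ so that $\Delta\ne0$ at $x=0$.

Each of these countably many determinants is analytic in $x$, and hence nonzero on a dense open set. By Baire's theorem, they are all nonzero on a dense set. ∎

### A.9 Proof of Proposition 10

Write $\mathrm i=\sqrt{-1}$. The function $g(w;x)=2(w-x)/(1+(w-x)^2)$ has poles at $x=w\pm\mathrm i$. These poles differ for different $w$, so $\dim\mathcal G=\infty$. Theorem 3 gives the lower bound.

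For the construction, let $p(t)=\prod_i(t-x_i)$. Then $p(w+\mathrm i)\neq0$ and

$$G(w;X)=2\operatorname{Re}\frac{p'(w+\mathrm i)}{p(w+\mathrm i)} .$$

Let $c\in\mathbb R^B$ list the non-leading coefficients of $p$. Up to known additive terms, the real and imaginary parts of the numerator and denominator are four inner products $\langle c,v\rangle$, where each $v$ depends only on $w$.

We compute each of them with a MatDot code [13]. Put $K=\lceil(P-2s)/2\rceil$, and split $c$ and $v$ into $K$ blocks of length $\lceil B/K\rceil$, padding with zeros. Node $j$ stores $\sum_{k=0}^{K-1}c_kj^k$ and sends its inner product with $\sum_{k=0}^{K-1}v_kj^{K-1-k}$.

The messages are evaluations of a polynomial in $j$ of degree at most $2K-2\le P-2s-1$. The PS can therefore correct $s$ errors. The coefficient of $j^{K-1}$ is $\langle c,v\rangle$, and the redundancy is $P\lceil B/K\rceil/B$. ∎

### A.10 Proof of Theorem 1

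**The code.** Kashin's theorem [16] gives an absolute constant $\kappa$ and a subspace of $\mathbb R^P$ of dimension $\lfloor P/2\rfloor$ on which $\|u\|_2\le\kappa P^{-1/2}\|u\|_1$. Let $H$ have $k=2s+r_c$ independent rows in this subspace.

Perturb $H$ slightly, so that any $2s$ columns of its first $2s$ rows are independent. After doubling $\kappa$, the inequality still holds on the row space. Give $\mathbb R^k$ the norm $\|v\|_*=\min\{\|e\|_\infty:He=v\}$. By duality,

$$\|He\|_*=\max\{\langle u,e\rangle:\ u\perp\ker H,\ \|u\|_1\le1\}\le\kappa P^{-1/2}\|e\|_2 . \tag{8}$$

Set $M=\lceil1024\kappa^2n/P\rceil$. Node $j$ will store $M$ continuous functions $\phi_{j,q}$ on $[0,1]^n$. We consider vectors $z$ of the form

$$z_j=\frac1M\sum_{q=1}^ME_{j,q}(\phi_{j,q}(X)),\qquad E_{j,q}:\mathbb R\to\mathbb R\text{ continuous}. \tag{9}$$

**One approximation step.** Let $v:[0,1]^n\to\mathbb R^k$ be continuous with $\sup\|v\|_*\le1$. Let $\mathcal U_v\subseteq C([0,1]^n)^{PM}$ consist of those $\phi$ for which some choice of functions with $|E_{j,q}|\le1$ gives $\sup\|Hz-v\|_*<1/4$. This set is open. We show that it is dense.

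A partition of unity gives a continuous map $\beta:[0,1]^n\to[-1,1]^P$ with $\|H\beta-v\|_*\le1/16$ everywhere. Number the pairs $(j,q)$ by $t=0,\dots,PM-1$. For small $\tau>0$, remove from each coordinate axis the open intervals

$$\big(\tau(lPM+t),\ \tau(lPM+t+\tfrac12)\big),\qquad l\in\mathbb Z .$$

What remains of $[0,1]^n$ is the $t$-th family of disjoint closed boxes. The removed intervals are disjoint for different $t$, so each point is missed by at most $n$ families.

Given any $\phi$, take $\tau$ so small that each entry of $\beta$ varies by at most $1/16$ on every box, and $\phi$ varies as little as we wish. By the Tietze theorem, a small perturbation makes $\phi_{j,q}$ constant on each box of its family, with distinct values on distinct boxes. Choose $E_{j,q}:\mathbb R\to[-1,1]$ to map each such value to the value of $\beta_j$ at a point of that box.

At a point $X$, let $\mu_j$ be the fraction of node $j$'s families that miss $X$. Then $\sum_j\mu_j^2\le\sum_j\mu_j\le n/M$. We have $z-\beta=e+e'$, where $\|e\|_\infty\le1/16$ and $|e'_j|\le2\mu_j$. By (8),

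$$\|Hz-v\|_*\le\frac1{16}+\frac1{16}+2\kappa\sqrt{\frac n{MP}}\le\frac3{16}.$$

So $\mathcal U_v$ is dense.

**Exact representation.** By Baire's theorem, one $\phi$ lies in $\mathcal U_v$ for all $v$ in a countable dense subset of the unit ball. With this $\phi$, every $v$ in the unit ball can be approximated within $1/2$ using functions with $|E_{j,q}|\le1$. Apply this repeatedly to the rescaled residual. The resulting series of outer functions converge uniformly, so every continuous $v$ equals $Hz$ for some $z$ of the form (9).

For each $w$ and each block of $r_c$ coordinates of $G$, take $v$ to consist of $2s$ zeros followed by that block. Each node sends $d_c$ numbers in total. The first $2s$ rows of $H$ define a code of distance $2s+1$, so the PS can correct $s$ errors. Any $P-2s$ entries determine $z$ linearly, and the remaining rows of $H$ return the block of $G$. This gives (2). Finally,

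$$r=PM/n\le1024\kappa^2+P/n .\qquad∎$$

## B Potential limitations

As in [1], we count real numbers and ask for exact recovery. The theorems do not bound the number of bits needed at a fixed precision, where polynomial approximation can reduce the redundancy. The error floor noted after Theorem 2 depends on the storage, and we do not quantify it. We also assume that the PS has no direct access to the data.

Theorem 2 applies at every batch size, but Theorems 4 and 5 are informative only when the dataset is large relative to the communication. The logistic loss is not free, so we have not proved that it requires replication under arbitrary one-round decoders. Proposition 10 shows that such a proof would have to use more than the fact that the loss is non-polynomial.
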